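# SHARP BOUNDARY CONDITIONS ON THE KERNEL IN THE LAW OF THE ITERATED LOGARITHM FOR THE NEIGHBOR-TYPE REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have a continuous distribution function and let $E|Y|^p<\infty$, where $2\le p<\infty$ and $1/p+1/q=1$. We find necessary and sufficient conditions for the Yang–Stute estimator to obey the law of the iterated logarithm at almost every point, for all such $(X,Y)$. The kernel is assumed to be Lipschitz apart from a concave or convex term at each end of its support, and the bandwidth to decrease regularly. For the bandwidth $n^{-\beta}$, $0<\beta<1$, the condition is $\|K(\cdot+\delta)-K\|_q=O(\delta\sqrt{\log\log(1/\delta)})$. When it fails, we construct an example that no nonrandom centering repairs, and we determine the best universal rate. Asymptotic normality at almost every point needs the strictly stronger bound $O(\delta)$. Thus for some kernels the law of the iterated logarithm always holds, although the central limit theorem can fail almost everywhere.

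## § 1. Introduction and Background

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent, identically distributed random vectors in the plane. Write $F$ for the distribution function of $X$, and $F_n$ for its empirical counterpart. To estimate $m(x)=E(Y|X=x)$, Yang [19] introduced

$$m_n(x)=\frac1{nh}\sum_{i=1}^nY_iK\Big(\frac{F_n(x)-F_n(X_i)}h\Big),$$

where $K$ is a kernel and $h=h_n$ is a bandwidth. Put

$$\tilde m_n(x)=\frac1hE\Big[YK\Big(\frac{F(x)-F(X)}h\Big)\Big],\qquad \sigma^2=\operatorname{Var}(Y|X=x_0)\int K^2 .$$

The limit theory of $m_n$ requires no regularity of $m$. For continuous $F$, $EY^2<\infty$, smooth $K$ and $nh^3\to\infty$, Stute [17] proved that at a.e. $x_0(F)$

$$(nh)^{1/2}(m_n(x_0)-\tilde m_n(x_0))\Rightarrow N(0,\sigma^2).\tag{1}$$

Hong [9] obtained, again at a.e. $x_0(F)$, the law of the iterated logarithm (LIL)

$$\limsup_{n\to\infty}\pm\Big(\frac{nh}{2\log\log n}\Big)^{1/2}(m_n(x_0)-\tilde m_n(x_0))=\sigma\quad\text{a.s.}\tag{2}$$

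Hong's hypotheses include $nh^3/\log\log n\to\infty$ and a tail condition on $Y$. The kernel is $C^2$ in $(-1,1)$ and tends to zero at $\pm1$, and the proof uses boundedness of $K'$ and $K''$. A closing corollary in [9] asserts that the upper limit stays finite if the boundary condition is dropped.

For the Nadaraya–Watson estimator, the LIL is due to Härdle [8], following Hall [6]. Hall [7] treated kernel regression with errors of finite variance. Arcones [1], Einmahl and Mason [4], and Dony and Einmahl [3] developed the empirical process theory for kernel estimators, including very small bandwidths. Horváth and Yandell [10] proved a functional LIL for the neighbor-type conditional empirical process. These works either use weights that do not involve ranks or assume regularity near $x_0$. We know of no published necessary condition on the kernel for (1) or (2).

This paper determines how fast the kernel must vanish at the boundary. The edge of the window of $m_n$ fluctuates by about $h(nh)^{-1/2}$. The estimator therefore involves averages of the regression function over intervals much shorter than their distance from the point of estimation. Such averages can diverge almost everywhere, as is known from tangential approach regions and moving averages (Nagel and Stein [12]; Bellow, Jones and Rosenblatt [2]). Our examples use this idea, together with a random summation in the manner of Stein [15].

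For the matching upper bound, we use the Marcinkiewicz integral to show that bad intervals occur at very few scales. At those scales the ranks do not make their largest fluctuations. As a result, the LIL tolerates rougher kernels than the central limit theorem does. The examples also disprove the corollary of [9].

## § 2. Criteria for the LIL and Sharp Rates

Throughout, $2\le p<\infty$ and $q=p/(p-1)$. Let $\mathscr P_p$ be the set of laws of $(X,Y)$ with $F$ continuous and $E|Y|^p<\infty$. A statement *holds on* $\mathscr P_p$ if, for every such law, it holds at a.e. $x_0(F)$. For $n\ge16$ write

$$k=k_n=nh_n,\qquad \ell_n=\log\log n,\qquad b_n=(k_n\ell_n)^{1/2},\qquad\delta_n=k_n^{-1/2}.$$

We use three conditions on the bandwidth, the second of which is taken from [6] and [9]:

(H1) $h_n\to0$ and $k_n/\ell_n\to\infty$;

(H2) $\lim_{\varepsilon\to0}\limsup_n\sup_{|n'-n|\le\varepsilon n}|h_{n'}/h_n-1|=0$;

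(H3) $\limsup_n h_{2n}/h_n<1$ and $h_{n+1}/h_n=1+O(\delta_n)$.

Call $K\not\equiv0$ *admissible* if it vanishes outside $(-1,1)$ and

$$K(s)=K_0(s)+e_1w_1(1+s)+e_2w_2(1-s).\tag{3}$$

Here $K_0$ is Lipschitz on the line and $e_i=\pm1$. Each $w_i$ is zero on $(-\infty,0]$, nondecreasing and concave on $[0,\infty)$, and constant on $[1/4,\infty)$. It may jump at $0$.

The uniform kernel is admissible. So is every nonzero kernel allowed in Theorem 1 of [9] for which $K'$ is bounded, or $K''$ has constant sign near each endpoint. Define

$$A(\delta)=\delta^{-1}\|K(\cdot+\delta)-K\|_q .$$

**Theorem 1.** *Let $K$ be admissible and assume* (H1)–(H3). *Then* (2) *holds on $\mathscr P_p$ if and only if*

$$\Phi(y):=\sum_{n:\,b_n\le y}h_n=O(y^p)\quad(y\to\infty)\tag{B}$$

*and*

$$A(\delta_n)=O(\ell_n^{1/2}).\tag{K}$$

*If either condition fails, there is a law in $\mathscr P_p$, with $X$ uniform on $(0,1)$, such that for a.e. $x_0$ and every nonrandom sequence $c_n$*

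$$\limsup_{n\to\infty}(k_n/\ell_n)^{1/2}|m_n(x_0)-c_n|=\infty\quad\text{a.s.}\tag{4}$$

The next theorem gives the rate that replaces the LIL when (K) fails.

**Theorem 2.** *Let $K$ be admissible and assume* (H1)–(H3) *and* (B). *Then on $\mathscr P_p$*

$$k_n^{1/2}|m_n(x_0)-\tilde m_n(x_0)|=O(\ell_n^{1/2})+o(A(\delta_n))\quad\text{a.s.}\tag{5}$$

*If $A(\delta)$ is unbounded as $\delta\to0$ and $0<\varepsilon_n\to0$, there is a law in $\mathscr P_p$, with uniform design and standard normal errors, such that for a.e. $x_0$ and every nonrandom sequence $c_n$*

$$\limsup_{n\to\infty}\frac{k_n^{1/2}|m_n(x_0)-c_n|}{\varepsilon_nA(\delta_n)}=\infty\quad\text{a.s.}$$

The factor $\ell_n^{1/2}$ in (K) is special to the LIL, and it depends on the regular decrease of $h$.

**Theorem 3.** *For admissible $K$ the following are equivalent.*

1) *$K$ is absolutely continuous on the line and $K'\in L^q$.*

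2) *For every bandwidth satisfying* (H1), (H2) *and* (B), *the law* (2) *holds on $\mathscr P_p$.*

3) *For some, or equivalently every, bandwidth satisfying* (H1)–(H3), *the limit* (1) *holds on $\mathscr P_p$.*

*Statement* 1) *implies* 2) *and* 3) *for every $K$ vanishing outside $(-1,1)$, admissible or not. If $K$ is admissible,* 1) *fails, and* (H1)–(H3) *hold, then for some law in $\mathscr P_p$ and a.e. $x_0$ no nonrandom centering makes $k_n^{1/2}m_n(x_0)$ tight.*

The proofs are in § 3. Lemma 1 there shows that, for admissible $K$ and $\delta\le1/4$,

$$A(\delta)^q\asymp1+\sum_{i=1}^2\Big(\delta^{1-q}w_i(\delta)^q+\int_\delta^\infty w_i'(t)^q\,dt\Big).\tag{6}$$

Take $h=n^{-\beta}$ with $0<\beta<1$. Then (H1)–(H3) hold, and so does (B), because $\sum_{i\le n}h_i=O(k_n)$. Since $\ell_n\sim\log\log(1/\delta_n)$, Theorem 1 says that (2) holds on $\mathscr P_p$ exactly when

$$\|K(\cdot+\delta)-K\|_q=O\big(\delta\sqrt{\log\log(1/\delta)}\big).\tag{7}$$

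The two examples below use these bandwidths.

**Example 1.** Let $K(s)=(1-s^2)^\alpha$ on $(-1,1)$, with $\alpha\ge0$. By (6), $A(\delta)$ has order $1$, $(\log(1/\delta))^{1/q}$ or $\delta^{\alpha-1/p}$, according as $\alpha$ is greater than, equal to or less than $1/p$. So the LIL holds on $\mathscr P_p$ if and only if $\alpha>1/p$. For the semicircle kernel on $\mathscr P_2$ the error $m_n-\tilde m_n$ is $o((\log n/nh)^{1/2})$, and this cannot be improved.

**Example 2.** Let $K$ be locally Lipschitz in $(-1,1)$, zero outside, and equal near $\pm1$ to

$$t^{1/p}\,(\log(1/t))^{-1/q}\,(\log\log(1/t))^{-\gamma},\qquad t=1-|s|.$$

Then $A(\delta)^q\asymp1+\int_1^{\log\log(1/\delta)}x^{-\gamma q}dx$ for small $\delta$. Hence (2) holds on $\mathscr P_p$ if and only if $\gamma\ge1/q-1/2$, whereas (1) holds on $\mathscr P_p$ if and only if $\gamma>1/q$. In particular, the boundary behavior $\sqrt{t/\log(1/t)}$ gives the exact LIL on all of $\mathscr P_2$, while for one law in $\mathscr P_2$ asymptotic normality fails at almost every point.

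**Remark.** The tail condition of [9] is

$$\sum_n(h_n/\ell_n)E[Y^2;|Y|\ge a_n]<\infty,\qquad a_n=o\big((n\ell_n/h_n)^{1/2}/\log^2n\big).$$

If $nh^3/\ell_n\to\infty$, then eventually $h_n\ge n^{-1/3}$ and $a_n\le n^{2/3}$. This condition then forces $E|Y|^p<\infty$ for $p<3$. Also $\Phi(y)=O(y^2\log y)$. Thus Theorem 3, with $p=5/2$, contains Hong's theorem for kernels with bounded derivative.

On the other hand, for $h=n^{-1/5}$ and $a_n=n^{1/2}$ the tail condition follows from $EY^4<\infty$. Example 1 with $0<\alpha\le1/4$ therefore shows that some restriction on $K'$ must be added to the statement of Theorem 1 of [9]. With $\alpha=0$ it disproves the corollary of that theorem.

## § 3. Lemmas and Proofs of the Theorems

Besides standard inequalities for sums of independent variables, we use the following two results.

**Sakhanenko's inequality** [13]. Let $\xi_1,\dots,\xi_N$ be independent and centered, with finite moments of order $r>2$. They can be constructed together with independent centered normal variables $\xi_i^*$ of the same variances so that

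$$E\max_{n\le N}\Big|\sum_{i\le n}(\xi_i-\xi_i^*)\Big|^r\le C_r\sum_{i\le N}E|\xi_i|^r .$$

**Marcinkiewicz's theorem** [16, Ch. I, § 2.3]. If $\Gamma$ is a closed subset of the line, then for a.e. $u\in\Gamma$

$$\int_{|y-u|\le1}\operatorname{dist}(y,\Gamma)\,|y-u|^{-2}dy<\infty.$$

The variables $U=F(X)$ and $U_i=F(X_i)$ are uniform, and $X=F^{-1}(U)$ a.s. The estimator is a.s. unchanged when $X_i$ and $x_0$ are replaced by $U_i$ and $u=F(x_0)$. We make this replacement and take $0<u<1$. Let $G_n$ be the empirical distribution function of the $U_i$. Put $S(u)=E(Y|U=u)$ and $v(u)=\operatorname{Var}(Y|U=u)$, extended by zero outside $(0,1)$. The letters $c,C$ denote positive constants that may change from line to line.

For $w=w_i$ and $0<\delta\le1/4$ define

$$\phi(t)=\phi_{i,\delta}(t)=\begin{cases}w(\delta)/\delta,&0\le t\le\delta,\\ (w(t)-w(t-\delta))/\delta,&t>\delta.\end{cases}$$

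**Lemma 1.** *Let $K$ be admissible. The function $\phi$ is nonincreasing and vanishes on $[1/2,\infty)$. For $r\ge0$ and real $t$,*

$$\int_0^r\phi\le2w(r),\qquad w(t+\delta)-w(t-\delta)\le2\delta\phi(|t|).\tag{8}$$

*For $0<\delta\le\theta\le1/4$ we have* (6) *and*

$$A(\delta)\asymp1+\|\phi_{1,\delta}\|_q+\|\phi_{2,\delta}\|_q,\qquad c(\delta/\theta)A(\delta)\le A(\theta)\le CA(\delta).\tag{9}$$

*If statement* 1) *of Theorem 3 fails, then $A(\delta)\to\infty$ as $\delta\to0$.*

*Proof.* Concavity gives the monotonicity of $\phi$ and the second inequality in (8). For $r\le\delta$ the integral in (8) equals $rw(\delta)/\delta\le w(r)$. For $r>\delta$ it is at most $w(\delta)+\delta^{-1}\int_{r-\delta}^rw\le2w(r)$.

Put $a_i(\delta)=\|w_i(\cdot+\delta)-w_i\|_q$. For $t\ge0$,

$$w(t)-w(t-\delta)\le\delta\phi(t)\le w(t+\delta)-w(t-\delta),$$

so $a_i(\delta)\le\delta\|\phi_{i,\delta}\|_q\le2a_i(\delta)$. The increments of the two boundary terms in (3) have disjoint supports, and the increment of $K_0$ has norm $O(\delta)$. Adding $\lceil2/\delta\rceil$ consecutive increments of $K$ shows that $3A(\delta)\ge\|K\|_q$. Hence $A(\delta)\asymp1+(a_1(\delta)+a_2(\delta))/\delta$. Since $a_i$ is nondecreasing and subadditive, (9) follows.

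Formula (6) follows from $w'(t)\le\phi(t)$ for $t>\delta$ and $\phi(t)\le w'(t-\delta)$ for $t>2\delta$. Finally, (9) shows that $A$ either is bounded or tends to infinity. Since $q>1$, boundedness means $K\in W^{1,q}$, which is statement 1). ∎

Let $(U,Z),(U_i,Z_i)$ be independent and identically distributed, with $EZ^2<\infty$. For bounded $f$ put

$$M_n(f)=\sum_{i\le n}\big(Z_if(u-U_i)-EZf(u-U)\big),$$

and write $M_n(J)$ when $f$ is the indicator of an interval $J$. Let $\tau(z)=\min(1,|z|^{p+1})$.

**Lemma 2.** (a) *Let $\xi,\xi_i$ be independent and identically distributed, let $NE\xi^2\le V$, and let $x,\varepsilon>0$. There is a coupling with a centered Gaussian random walk $\Sigma_n$, of step variance $\operatorname{Var}(\xi I_{\{|\xi|\le x\}})$, such that*

$$P\Big\{\max_{n\le N}\Big|\sum_{i\le n}(\xi_i-E\xi)-\Sigma_n\Big|>\varepsilon x+V/x\Big\}\le C_\varepsilon NE\tau(\xi/x).$$

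*For symmetric $\xi$ the term $V/x$ may be omitted.*

(b) *Let $I$ be an interval and $NE[Z^2;u-U\in I]\le V$. Then*

$$P\Big\{\max_{n\le N}\sup_{J\subset I}|M_n(J)|>24x\Big\}\le48e^{-x^2/(8V)}+CNE[\tau(Z/x);u-U\in I].$$

*If $Z\equiv1$, the right side may be replaced by $48e^{-x^2/(2V+x)}$.*

*Proof.* (a) Truncation at $x$ changes some summand with probability at most $NE\tau(\xi/x)$. It changes the mean of each partial sum by at most $V/x$, and not at all in the symmetric case. Apply Sakhanenko's inequality with $r=p+1$, followed by Markov's inequality.

(b) We may assume $x^2\ge V$. Let $\|M_n\|$ be the supremum of $|M_n(J)|$ over initial segments $J$ of $I$. By Etemadi's inequality, the probability is at most $3\max_{n\le N}P\{\|M_n\|>4x\}$.

Let $\epsilon_i$ be independent random signs. Apply the symmetrization lemma [18, Lemma 2.3.7]. Then apply Lévy's inequality conditionally on the sample, ordered by $U_i$. This gives

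$$P\{\|M_n\|>4x\}\le8P\Big\{\Big|\sum_{i\le n}\epsilon_iZ_iI_{\{u-U_i\in I\}}\Big|>x\Big\}.$$

Now use (a) with $\varepsilon=1/2$, or Bernstein's inequality if $Z\equiv1$. ∎

In Lemmas 3 and 4, $K$ is any function of bounded variation that is continuous in $(-1,1)$ and zero elsewhere. Thus

$$K(s)=\int I_{\{s\ge y\}}\,dK(y),\tag{10}$$

with $s>y$ in place of $s\ge y$ for an atom at $y=-1$.

Fix a law in $\mathscr P_p$. In Lemmas 3–5 and the upper bounds drawn from them, constants may depend on this law and on $u$. Take $Z_i=Y_i-S(u)$, and set

$$L_n=M_n(K(\cdot/h_n)),\qquad\Omega_n(\eta)=\sup\{|M_n(h_nJ)|:J\subset[-2,2],\ |J|\le\eta\}.$$

By (H2), $h_n$, $k_n$ and $b_n$ vary by bounded factors when $n$ does.

**Lemma 3.** *Assume* (H1) *and* (H2). *For a.e. $u$ and all $\varepsilon>0$,*

$$L_n/\sqrt k\Rightarrow N(0,\sigma^2),\qquad\lim_{\eta\to0}\limsup_nP\{\Omega_n(\eta)>\varepsilon\sqrt k\}=0.\tag{11}$$

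*If* (B) *also holds, then for a.e. $u$, almost surely,*

$$\limsup_n\pm L_n/b_n=\sqrt2\,\sigma,\qquad\lim_{\eta\to0}\limsup_n\Omega_n(\eta)/b_n=0.\tag{12}$$

*Proof.* Apply Lebesgue's differentiation theorem to $S$, to $v$, and to the functions $E(Y^2I_{\{|Y|>i\}}|U=\cdot)$, $i\ge1$. For a.e. $u$ and every $a>0$ we obtain, as $h\to0$,

$$\int_{-a}^a|S(u-hs)-S(u)|^pds\to0,\qquad\int_{-a}^a|E(Z^2|U=u-hs)-v(u)|\,ds\to0,\tag{13}$$

and

$$\lim_{x\to\infty}\limsup_{h\to0}h^{-1}E[Z^2;|Z|>x,\ |U-u|\le ah]=0.\tag{14}$$

Lindeberg's theorem gives the first part of (11).

For the second part, choose $O(1/\eta)$ intervals of length $2\eta h$ so that every subinterval of $[-2h,2h]$ of length at most $\eta h$ lies in one of them. Apply Lemma 2(b) to each, with $N=n$ and $x=\varepsilon\sqrt k/24$. By (13) we may take $V=C\eta k$ for large $n$. By (14) the term involving $\tau$ tends to zero. The upper limit in (11) is thus at most $C\eta^{-1}e^{-c\varepsilon^2/\eta}$.

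Now assume (B). For $y\ge1$,

$$\sum_nh_n\tau(y/b_n)\le\Phi(y)+\sum_{i\ge0}2^{-i(p+1)}\Phi(2^{i+1}y)\le Cy^p .$$

Hence, for each positive integer $a$,

$$\int_0^1\sum_nE[\tau((|Y|+a)/b_n);|U-u|\le ah_n]\,du\le CaE(|Y|+a)^p<\infty.$$

Grouping the terms into blocks, we conclude that for a.e. $u$, all $a>0$, all $\lambda>1$, and $n_j=\lfloor\lambda^j\rfloor$,

$$\sum_jn_jE[\tau(Z/b_{n_j});|U-u|\le ah_{n_j}]<\infty.\tag{15}$$

Repeat the covering argument with $h$ replaced by the largest bandwidth in the block $2^j\le n<2^{j+1}$. Take $N=2^{j+1}$ and $x=C\sqrt\eta\,b_{2^j}$. For large $C$ the exponential terms are $O(j^{-2})$, and the other terms are summable by (15). Thus $\limsup\Omega_n(\eta)/b_n\le C\sqrt\eta$ a.s., which is the second part of (12).

For the first part, let $K_j=K(\cdot/h_{n_j})$. Apply Lemma 2(a) with $\xi=ZK_j(u-U)$, $N=n_j$ and $x=b_{n_j}$. By (13) and (14), the Gaussian step variance is $(\sigma^2+o(1))h_{n_j}$, and $V/x=o(b_{n_j})$. By (15), the coupling error probabilities are summable. Lévy's inequality and the normal tail bound give

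$$\limsup_j\max_{n\le n_j}|M_n(K_j)|/b_{n_j}\le\sqrt2\,\sigma\quad\text{a.s.}$$

For $\lambda$ near $1$, large $j$ and $n_{j-1}<n\le n_j$, formula (10) gives

$$|L_n-M_n(K_j)|\le C\Omega_n(|h_{n_j}/h_n-1|).$$

Letting $\lambda\downarrow1$ and using (H2), we get $\limsup|L_n|/b_n\le\sqrt2\sigma$.

For the reverse inequality we may assume $\sigma>0$. Take $\lambda$ large, and write $L_{n_j}=L_j'+L_j''$, where $L_j'$ contains the terms with $i\le n_{j-1}$. Lemma 2(a) compares these two sums with normal variables of variances $(\sigma^2/\lambda+o(1))k_{n_j}$ and $(\sigma^2(1-1/\lambda)+o(1))k_{n_j}$, again with summable errors. The $L_j''$ are independent. The two Borel–Cantelli lemmas give

$$\limsup_j|L_j'|/b_{n_j}\le\sigma\sqrt{2/\lambda},\qquad\limsup_j\pm L_j''/b_{n_j}\ge\sigma\sqrt{2(1-1/\lambda)}.$$

Let $\lambda\to\infty$. ∎

We turn to the effect of the ranks. Put

$$s_i=\frac{u-U_i}h,\qquad\hat s(s)=\frac{G_n(u)-G_n(u-hs)}h,\qquad\Delta_n(s)=\hat s(s)-s.$$

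The function $\hat s$ is nondecreasing, and $km_n=\sum_iY_iK(\hat s_i)$ with $\hat s_i=\hat s(s_i)$. Define

$$\Lambda_j=1+\max_{2^j\le n<2^{j+1}}\sup_{|s|\le2}|\Delta_n(s)|/\delta_n,\qquad\theta_n=\delta_n\Lambda_j\quad(2^j\le n<2^{j+1}),$$

$$\Xi(h,\theta)=\theta^{-1}\int|S(u-hs)-S(u)|\;|dK|([s-\theta,s+\theta])\,ds.$$

**Lemma 4.** *Assume* (H1) *and* (H2). *Then $\limsup_jE\Lambda_j^{2p}<\infty$. Almost surely $\Lambda_j=O(\sqrt{\log j})$ and $\theta_n\to0$, and for large $j$ and $2^j\le n<2^{j+1}$*

$$|k(m_n-\tilde m_n)-L_n|\le C+C\Omega_n(2\theta_n)+\sqrt k\,\Lambda_j\,\Xi(h,\theta_n).\tag{16}$$

*Proof.* For large $j$, Lemma 2(b) with $Z\equiv1$ gives

$$P\{\Lambda_j>1+y\}\le48\exp\{-cy^2/(1+y\delta_{2^j})\}.$$

Together with (H1), this proves the assertions about $\Lambda_j$ and $\theta_n$.

Let $n$ be so large that $\theta_n\le1/4$ and $[u-2h,u+2h]\subset(0,1)$. The numbers $k\hat s_i$ are distinct consecutive integers, and they include all integers in $(-k,k)$. Therefore

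$$\sum_iK(\hat s_i)=\sum_{l\in\mathbb Z}K(l/k)=k\int K+O(1).\tag{17}$$

It follows that

$$k(m_n-\tilde m_n)-L_n=\sum_iZ_i(K(\hat s_i)-K(s_i))+O(1).$$

For $|y|\le1$, the half-lines $\{s:\hat s(s)\ge y\}$ and $\{s:s\ge y\}$ differ by an interval $J_y\subset[y-\theta_n,y+\theta_n]$. The same is true with strict inequalities. Moreover,

$$\Big|\sum_iZ_iI_{\{s_i\in J_y\}}\Big|\le\Omega_n(2\theta_n)+k\int_{y-\theta_n}^{y+\theta_n}|S(u-hs)-S(u)|\,ds.$$

Integrate against $|dK|(y)$ and use (10). ∎

The next lemma confines the effect of a boundary singularity to few scales.

**Lemma 5.** *Let $K$ be admissible, and put $\omega=\omega(h)=\int_{-2}^2|S(u-hs)-S(u)|\,ds$. For a.e. $u$ there is a nonrandom function $\rho\ge0$ with*

$$\sum_{l\ge1}\ \sup_{2^{-l-1}<h\le2^{-l}}\rho(h)^2<\infty\tag{18}$$

*such that, for $0<h\le1/2$ and $0<\theta\le1/4$,*

$$\Xi(h,\theta)\le C\{\omega+w_1(\omega)+w_2(\omega)+\rho(h)^{1/p}A(\theta)\}.$$

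*Proof.* For an integer $a\ge1$, let $\Gamma$ be the set of $y$ such that $\int_I|S|^p\le a|I|$ for every compact interval $I$ containing $y$. This set is closed. By the Hardy–Littlewood theorem, the union of these sets over $a$ has full measure. Write $d(y)=\operatorname{dist}(y,\Gamma)$. It suffices to treat $u\in\Gamma$ at which the Marcinkiewicz integral is finite.

Set $\rho(h)=h^{-1}\max_{|y-u|\le h}d(y)\le1$. Since $d$ is $1$-Lipschitz,

$$\rho(h)^2\le2h^{-2}\int_{|y-u|\le2h}d(y)\,dy.$$

Summing over $h=2^{-l}$ gives at most a constant times the Marcinkiewicz integral. As $h\rho(h)$ is nondecreasing, (18) follows.

Let $z_1=u+h$, $z_2=u-h$, and

$$f_i(t)=|S(z_i+ht)-S(u)|+|S(z_i-ht)-S(u)|.$$

By (3) and (8),

$$\Xi(h,\theta)\le C\omega+2\sum_{i=1}^2\int_0^1f_i\phi_{i,\theta}.$$

Write $\rho=\rho(h)$. For $r\ge\rho$, the interval $[z_i-hr,z_i+hr]$ meets $\Gamma$, so $\int_0^rf_i^p\le Cr$. Hölder's inequality and (9) give

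$$\int_0^\rho f_i\phi_{i,\theta}\le C\rho^{1/p}A(\theta).$$

Also $\int_\rho^rf_i\le C\min(r,\omega)$ for $\rho\le r\le1$. The level sets of $\phi_{i,\theta}$ are intervals starting at $0$. Integrating over the levels and using (8), we get

$$\int_\rho^1f_i\phi_{i,\theta}\le C\int_0^\omega\phi_{i,\theta}\le Cw_i(\omega).\qquad∎$$

**Proof of the positive assertions of Theorems 1–3.** Suppose first that statement 1) of Theorem 3 holds. The function $s\mapsto\theta^{-1}|dK|([s-\theta,s+\theta])$ has $L^q$ norm at most $2\|K'\|_q$. Hölder's inequality and (13) give

$$\sup_{0<\theta\le1/4}\Xi(h,\theta)\to0\quad(h\to0)\qquad\text{for a.e. }u.\tag{19}$$

Now (16) and (11) prove (1). Under (B), (16) and (12) prove (2). Neither admissibility nor (H3) has been used.

Next let $K$ be admissible, and assume (H1)–(H3) and (B). Put $\rho_j=\max_{2^j\le n<2^{j+1}}\rho(h_n)$. By (H2) and (H3), each interval $(2^{-l-1},2^{-l}]$ contains bandwidths from a bounded number of blocks. So $\sum\rho_j^2<\infty$ by (18).

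Since the $\rho_j$ are nonrandom, Lemma 4 gives $\sum_jE\Lambda_j^{2p}\rho_j^2<\infty$. Consequently

$$\Lambda_j\rho_j^{1/p}\to0\quad\text{a.s.}$$

Also $A(\theta_n)\le CA(\delta_n)$ by (9). Combining (12), (16) and Lemma 5, we find that almost surely

$$\sqrt k(m_n-\tilde m_n)=\frac{L_n}{\sqrt k}+\{w_1(\omega)+w_2(\omega)\}O(\ell_n^{1/2})+o(\ell_n^{1/2})+o(A(\delta_n)),$$

where $\omega=\omega(h_n)\to0$. This proves (5). It also proves (2) under (K), provided $w_1(0+)=w_2(0+)=0$.

That proviso follows from (B) and (K). Indeed, a jump would give $A(\delta)\ge c\delta^{-1/p}$ by (6), hence $k_n=O(\ell_n^p)$. Then $b_n\le C\ell_N^{(p+1)/2}$ for all $n\le N$, while $\sum_{n\le N}h_n\ge c\log N$. This contradicts (B). ∎

We now construct the examples. Fix $0<\kappa\le1/2$ and $C_0\ge1$. Given $H,\delta>0$, a *descent* is a finite sequence that starts at $H$, ends at or below $(1-\kappa)H$, and has steps of size at most $C_0\delta H$. For a function $g$ and a bandwidth $h$, with $k=nh$, put

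$$T_n=k^{-1/2}\sum_{i\le n}g(U_i)K(\hat s_i),\qquad T_n^0=k^{-1/2}\sum_{i\le n}g(U_i)K(s_i).$$

A prime will denote the same statistic computed from an independent sample.

**Lemma 6.** *Let $K$ be admissible with $A(\delta)\to\infty$. There are constants $c,C$, depending only on $K,p,\kappa,C_0$, such that for all small $H$ and $\delta$ one can find a bounded function $g\ge0$ with $\int_0^1g^p\le C$ and the following property. For each $u\in[3H,1-3H]$, every descent contains a term $h\in[H/4,H]$, depending measurably on $u$, for which:*

(a) *if $C_0^{-1}\le\delta\sqrt{nh}\le C_0$, then $P\{|T_n-T_n'|\ge cA(\delta)\}\ge c$;*

(b) *with $h$ held fixed, $\limsup_n\ell_n^{-1/2}|T_n-ET_n^0|>cA(\delta)$ a.s.*

*Proof.* Suppose $\|\phi_{1,\delta}\|_q\ge\|\phi_{2,\delta}\|_q$; the other case is the mirror image. Replacing $K$ by $-K$ if necessary, assume $e_1=1$. Write $w=w_1$ and $\phi=\phi_{1,\delta}$. By (9), $\|\phi\|_q\ge cA(\delta)$ for small $\delta$.

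*The test function.* The function $\psi=(\phi/\|\phi\|_q)^{q-1}$ is nonincreasing and constant on $[0,\delta]$. It satisfies $\|\psi\|_p=1$ and $\int\psi\phi=\|\phi\|_q$. Let $\psi^*(t)=\psi((t-C_0\delta)_+)$ for $t\ge-\delta$, and $\psi^*(t)=0$ otherwise. Then $\|\psi^*\|_p^p\le C_0+2$, and $\psi^*$ is supported in $[-1/2,1/2]$. Define

$$g(y)=\sum_{a\in\kappa H\mathbb Z}\psi^*((a-y)/H).$$

The summands have bounded overlap. Hence $\int_Ig^p\le C|I|$ for every interval with $|I|\ge H$.

Given $u$, take the point $a\in\kappa H\mathbb Z$ with $(1-\kappa)H<a-u\le H$. Let $h$ be the first term of the descent that does not exceed $a-u$. Then $0\le a-u-h\le C_0\delta H$ and $H/4\le h\le H$. It follows that

$$g(u+h-ht)\ge\psi(t_+)\quad(t\ge-\delta),\qquad\int_{-2}^2g(u-hs)^2ds\le C.\tag{20}$$

*The effect of shifting the ranks.* Let $\chi$ equal $2$ on $[-2,-1/2]$ and $-2e_2$ on $[1/2,2]$. Let it vanish at $0$ and outside $(-3,3)$, and interpolate linearly elsewhere. For $0<\theta\le\delta$ set

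$$\mathcal E^\pm=\Big\{\sup_{|s|\le2}|\Delta_n(s)\mp\theta\chi(s)|<\theta\Big\},\qquad W=k^{-1}\sum_ig(U_i)I_{\{|s_i|\le2\}},$$

$$Q=k^{-1/2}\sum_ig(U_i)\big(w(1+s_i+\theta)-w(1+s_i)\big).$$

On either event $|\Delta_n|<3\theta\le1/4$ on $[-2,2]$. So observations with $|s_i|>2$ contribute to neither $T_n$ nor $T_n^0$.

On $\mathcal E^+$, replacing $s_i$ by $\hat s_i$ decreases neither boundary term in (3), and it raises the first by at least $w(1+s_i+\theta)-w(1+s_i)$. On $\mathcal E^-$ it increases neither. The term $K_0$ changes by at most $C\theta$. Hence

$$T_n-T_n^0\ge Q-C\theta\sqrt k\,W\ \text{ on }\mathcal E^+,\qquad T_n-T_n^0\le C\theta\sqrt k\,W\ \text{ on }\mathcal E^-.\tag{21}$$

By (20), Fubini's theorem and the monotonicity of $\psi$,

$$EQ\ge\sqrt k\int\psi(t_+)(w(t+\theta)-w(t))\,dt\ge\theta\sqrt k\int_{[0,\infty)}\psi\,dw\ge\tfrac12\theta\sqrt k\,\|\phi\|_q.\tag{22}$$

The last step applies the first inequality of (8) to the level sets of $\psi$.

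*Proof of* (a). Take $\theta=\delta$. As $h\to0$ and $k\to\infty$, the local empirical process $\sqrt k\Delta_n$ converges weakly, in the uniform norm on $[-2,2]$, to two-sided Brownian motion. Its law does not depend on $u$. Wiener measure gives positive mass to every ball around a multiple of $\chi$, and $\theta\sqrt k\in[C_0^{-1},C_0]$. Therefore $P(\mathcal E^\pm)\ge2c_1>0$ for small $H$ and $\delta$.

By (20), $\operatorname{Var}T_n^0$, $\operatorname{Var}Q$ and $EW$ are at most $C$. Chebyshev's and Markov's inequalities, with (21) and (22), show that each of the events

$$\{T_n\ge ET_n^0+c\|\phi\|_q-C\},\qquad\{T_n\le ET_n^0+C\}$$

has probability at least $c_1$. This gives (a), since $\|\phi\|_q\ge cA(\delta)\to\infty$.

*Proof of* (b). Take $\theta=\frac14(\ell_n/k)^{1/2}$. Finkelstein's theorem [5] states that, almost surely, the uniform limit points of $(n/2\ell_n)^{1/2}(G_n(y)-y)$ are the absolutely continuous functions $f$ with $f(0)=f(1)=0$ and $\int f'^2\le1$. Since $\int\chi'^2=24$, the function given by $f(u-hs)=-(h/32)^{1/2}\chi(s)$ is one of them. So $\mathcal E^+$ occurs infinitely often.

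Apply Lemma 2(b) along dyadic blocks to the bounded variable $Z=g(U)$. By (20), we eventually have $\sup_{J\subset[-2h,2h]}|M_n(J)|\le C(k\ell_n)^{1/2}$. The total variations of $K$ and of $w(\cdot+\theta)-w$ are bounded. Hence, eventually,

$$|T_n^0-ET_n^0|+|Q-EQ|\le C\ell_n^{1/2}.$$

Also $W\le C$ eventually, by the strong law. By (21) and (22), $T_n-ET_n^0\ge(\|\phi\|_q/8-C)\ell_n^{1/2}$ infinitely often. ∎

To combine a sequence $g_j$ of these functions, we use the model

$$Y=\sum_j2^{-j}\zeta_jg_j(U)+\text{an independent standard normal error},\qquad0\le\zeta_j\le1.\tag{23}$$

Its law belongs to $\mathscr P_p$. We first draw the $\zeta_j$ independently and uniformly, and then fix them by Fubini's theorem. Cancellation between the terms is excluded by the inequality

$$P\{|a+\zeta_jt|\le2^{-j}|t|\}\le2^{1-j}\qquad(t\ne0).\tag{24}$$

**Lemma 7.** *Let $K$ be admissible with $A(\delta)\to\infty$, and assume* (H1)–(H3). *Let $d_n>0$ satisfy*

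$$\liminf_{N\to\infty}\ \max_{N\le n\le2N}d_n/A(\delta_N)=0.$$

*Then there is a model* (23) *such that, for a.e. $u$ and all nonrandom $c_n$, the sequence $\sqrt k|m_n-c_n|/d_n$ is not tight and has upper limit $\infty$ a.s.*

*Proof.* By (H2) and (H3), we can choose $\kappa$ and $C_0$ so that the following holds for large $N$. With $H=h_N$ and $\delta=\delta_N$, the sequence $h_N,\dots,h_{2N}$ is a descent, and $C_0^{-1}\le\delta\sqrt{k_n}\le C_0$ for $N\le n\le2N$.

Choose large $N_j\uparrow\infty$ such that $d_n\le8^{-j}A_j$ on $[N_j,2N_j]$, where $A_j=A(\delta_{N_j})$. Let $g_j$ be the corresponding functions of Lemma 6. For each $u$ and all large $j$, part (a) of that lemma provides an index $n_j\in[N_j,2N_j]$ for which the event

$$\mathcal F_j=\{|T_{n_j}-T_{n_j}'|\ge cA_j\},$$

formed with $g_j$, has probability at least $c$. Neither $n_j$ nor $\mathcal F_j$ depends on the coefficients in (23).

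The variable $D_j=k_{n_j}^{1/2}(m_{n_j}-m_{n_j}')$ is an affine function of $\zeta_j$ with slope $2^{-j}(T_{n_j}-T_{n_j}')$. By (24), the average of $P(\mathcal F_j\cap\{|D_j|\le c4^{-j}A_j\})$ over the coefficients is at most $2^{1-j}$. Sum over $j$ and integrate over $u$. It follows that the coefficients can be fixed so that these probabilities tend to zero for a.e. $u$.

For such $u$ we have $\liminf_jP\{|D_j|>c2^jd_{n_j}\}\ge c$. Hence, for any $c_n$,

$$\liminf_jP\{k_{n_j}^{1/2}|m_{n_j}-c_{n_j}|>c2^{j-1}d_{n_j}\}\ge c/2.$$

So the sequence is not tight, and its upper limit is infinite with positive probability. Since $m_n$ is symmetric in the observations, the Hewitt–Savage law makes that probability one. ∎

**Completion of the proofs of Theorems 1 and 2.** The lower bound in Theorem 2 is Lemma 7 with $d_n=\varepsilon_nA(\delta_n)$. This choice is allowed because $A(\delta_n)\asymp A(\delta_N)$ for $N\le n\le2N$, by (9). If (K) fails, then $A(\delta)\to\infty$, and Lemma 7 with $d_n=\ell_n^{1/2}$ gives (4).

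Suppose (B) fails. Choose $1\le y_j\uparrow\infty$ with $\Phi(y_j)\ge(4^jy_j)^p$. Let $Y$ be symmetric and independent of $U$. Let $|Y|=2^jy_j$ with probability $\pi_j=2^{-j}(2^jy_j)^{-p}$, $j\ge1$, and let $|Y|=1$ otherwise. Then $E|Y|^p\le2$. For every $a>0$,

$$\sum_nh_nP\{|Y|>ab_n\}\ge\sum_{j:\,2^j>a}\pi_j\Phi(y_j)=\infty.$$

Take a compact interval $J\subset(-1,1)$ of positive length such that $|K|\ge c$ on a neighborhood of $J$. The independent events $\{(u-U_n)/h_n\in J,\ |Y_n|>ab_n\}$ occur infinitely often. Since $\theta_n\to0$, the $n$th summand of $km_n$ exceeds $cab_n$ in absolute value for infinitely many $n$.

Condition on all the $U_i$ and $|Y_i|$. For each such $n$, whatever the earlier signs, at least one of the two signs of $Y_n$ gives $k|m_n-c_n|\ge cab_n$. By the conditional Borel–Cantelli lemma, this happens infinitely often. As $a$ is arbitrary, (4) follows. ∎

**Completion of the proof of Theorem 3.** Suppose 1) fails, so that $A(\delta)\to\infty$. Lemma 7 with $d_n=1$ proves the last assertion of the theorem, and with it the failure of 3).

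To disprove 2), we construct a slowly decreasing bandwidth in stages $j\ge j_0$, with $j_0$ large. At stage $j$ take $H=2^{-j}$ and a number $\delta\le2^{-j}$ with $A(\delta)\ge8^j$. Take $g_j$ from Lemma 6, with $\kappa=1/2$ and $C_0=1$. Let $h_n$ run through a decreasing descent from $H$ to $H/2$, keeping each value at least until $n$ has doubled.

By Lemma 6(b) and dominated convergence, the values can be kept, one after another, for so long that the following holds. Outside a set of pairs ($u$, sample) of product measure at most $7\cdot2^{-j}$, some index $n$ of stage $j$ satisfies

$$|T_n-ET_n^0|\ge c8^j\ell_n^{1/2},$$

where $T_n$ is formed with $g_j$. Let $n_j$ be the first such index. For almost every pair it is defined for all large $j$, and it does not depend on the coefficients in (23).

In that model, $\sqrt k(m_n-\tilde m_n)$ is affine in $\zeta_j$ with slope $2^{-j}(T_n-ET_n^0)$. By (24), the Borel–Cantelli lemma and Fubini's theorem, the coefficients can be fixed so that, for a.e. $u$, almost surely,

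$$(k_{n_j}/\ell_{n_j})^{1/2}|m_{n_j}-\tilde m_{n_j}|\ge c2^j\quad\text{for all large }j.$$

Thus (2) fails.

It remains to check the bandwidth conditions. The sequence $h_n$ decreases to zero and $h_{2n}/h_n\to1$, so it is slowly varying. This gives (H1), (H2), and even $nh^3/\ell_n\to\infty$. It also gives $\sum_{i\le n}h_i\sim k_n\le b_n^2$, and hence (B). ∎

**Remark.** Hong [9] also considers the normalized estimator $\hat m_n=\sum_iY_iK(\hat s_i)/\sum_iK(\hat s_i)$. By (17), its denominator is eventually nonrandom and equals $k\int K+O(1)$. When $\int K>0$, all three theorems therefore hold for $\hat m_n$, with $\tilde m_n$ and $\sigma$ divided by $\int K$.

Finally, the necessity of (7) does require a restriction on the shape of the kernel, such as admissibility.

**Corollary of the proof.** *There is a continuous, even, unimodal kernel that vanishes outside $(-1,1)$ and violates* (7) *with $q=2$, for which* (1) *and* (2) *hold on $\mathscr P_2$ whenever $h=n^{-\beta}$, $0<\beta<1$.*

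*Proof.* Extending work of Łaba and Pramanik [11], Shmerkin and Suomala [14, Theorem 1.3 and the applications following it] proved the following. For $1/2<d<1$ there is an Ahlfors $d$-regular probability measure $\nu$ on $[1,2]$ such that $f\mapsto\sup_{r>0}\int|f(\cdot+ry)|\,d\nu(y)$ is bounded on $L^2$.

Put $K(s)=\nu([2|s|,\infty))$. Ahlfors regularity gives $A(\delta)\asymp\delta^{-(1-d)/2}$, so (7) fails. On the other hand, the substitution $s=\pm\lambda y/2$, with $|\lambda-1|\le2\theta$, gives

$$\Xi(h,\theta)\le4\sum_\pm\ \sup_{0<r\le h}\int|S(u\pm ry)-S(u)|\,d\nu(y)\qquad(0<\theta\le1/4).$$

By the maximal inequality and the density of continuous functions in $L^2$, the right side tends to zero for a.e. $u$. This is (19), from which (1) and (2) follow as before. ∎
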